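# Cores of $k$-Additive $k$-Monotone Games: Smaller Lifts, Optimal for Odd $k$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many inequalities a linear program needs to describe the core of a $k$-additive cooperative game on $n$ players, for fixed $k\ge 2$. For $l$-monotone games with $\max\{2,k-1\}\le l\le k$, Grabisch and Tiwary gave extended formulations of size $O(n^k)$.

On the positive side, we give an explicit formulation of size $O(n^{\lceil (k+1)/2\rceil})$ for the same games.

On the negative side, $\Omega(n^{(k+1)/2})$ inequalities are necessary for almost all games whose Möbius coefficients of order $k$ lie in $\{0,\dots,n-1\}$ and whose other coefficients vanish. The same bound holds for every supermodular $k$-additive game with algebraically independent coefficients of order $k$. For those games it holds even if the core may be written as a Minkowski difference. Counting parameters gives only $n^{k/2}$. We gain a factor $\sqrt n$ by first passing to a face on which all small coalitions have sparse dual certificates.

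For odd $k\ge3$ and $l\in\{k-1,k\}$, the worst-case extension complexity of the core is therefore $\Theta(n^{(k+1)/2})$. For even $k$, our bounds differ by a factor $\sqrt n$.

## 1 Introduction

A cooperative game gives a worth $v(S)$ to each coalition $S$ of players. Its core is the polytope of ways to divide the total worth so that no coalition gets less than its own. The core can have exponentially many facets even when the game has a short description. One would therefore like to obtain it as a projection of a polyhedron with few facets.

Grabisch and Tiwary [10] did this for $k$-additive games that are $k$-monotone or $(k-1)$-monotone. A $k$-additive game is specified by $\Theta(n^k)$ Möbius coefficients, and their formulations spend a constant number of inequalities on each. This may look optimal, since every coefficient has to appear somewhere. However, one inequality can carry many coefficients.

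### 1.1 Our approach

We consider two questions.

1. Can different Möbius coefficients share inequalities, even when their values are unrelated?
2. If they can, where does the saving stop?

Throughout, $k\ge2$ is fixed, and asymptotic constants depend only on $k$. Our answers are as follows.

1. **A smaller lift.** For $\max\{2,k-1\}\le l\le k$, the core of a $k$-additive $l$-monotone game has an explicit extended formulation of size $O(n^{\lceil(k+1)/2\rceil})$ (Theorems 3 and 5).

2. **A lower bound for generic games.** Let $v$ be $k$-additive and supermodular, with Möbius coefficients of order $k$ that are algebraically independent over $\mathbb Q$. Then its core has extension complexity $\Omega(n^{(k+1)/2})$. The bound also holds for virtual extension complexity, which allows a difference of two linear programs (Theorem 7).

3. **A lower bound for small integers.** Choose the coefficients of order $k$ independently and uniformly from $\{0,\dots,n-1\}$, and set the others to zero. With probability tending to one, the core has extension complexity $\Omega(n^{(k+1)/2})$. With coefficients in $\{0,1\}$, the bound loses a factor $\sqrt{\log n}$ (Theorem 10).

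These results determine the worst case up to a constant factor for odd $k$ and $l\in\{k-1,k\}$. For example, for supermodular $3$-additive games the answer is $\Theta(n^2)$, where the bound of [10] is $O(n^3)$. We do not determine the exponent for even $k$.

The lower bounds rest on one observation. Suppose a formulation has $r$ inequalities. If the dual certificate of a small coalition uses many of them, then making that coalition tight turns all of those into equations. This removes at most $k$ players and leaves the coefficients of order $k$ on the other players unchanged. Before half of the players are gone, we reach a face where each small coalition has a certificate with $O(r/n)$ nonzero entries. A basis of these certificates has $O(r^2/n)$ parameters, and it still determines $\Omega(n^k)$ coefficients.

### 1.2 Related work

The closest work is [10], whose decomposition of $(k-1)$-monotone games we use. Flow methods for cores go back to Deng and Papadimitriou [4]. Up to translation, the core of a $k$-additive $k$-monotone game is a weighted Minkowski sum of coordinate simplices, as studied by Postnikov [14].

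Splitting monomials into two halves is a familiar device. Anthony, Boros, Crama and Gruber [1] use it to rewrite pseudo-Boolean functions as quadratic ones with few auxiliary binary variables. Our upper bound adapts this device to linear programs.

Counting lower bounds for extension complexity are due to Rothvoß [15], and our rounding of a maximum-volume basis is his. Fiorini, Rothvoß and Tiwary [7] introduced the transcendence degree argument, and Padrol [13] gave a version using realization spaces. Black, Hertrich, Kober and Loho [2] extended counting and transcendence arguments to the virtual extension complexity of Hertrich and Loho [11]. Such arguments charge at least about $r^2$ parameters to a formulation of size $r$, so they stop at $n^{k/2}$ for our games.

The new step here is the reduction to $O(r^2/n)$ parameters. It was suggested by the quadratic bound for neighborly polytopes of Fiorini, Kaibel, Pashkovich and Theis [6], and by gate elimination in circuit complexity.

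The values of the coefficients matter. If all coefficients of order $k$ equal one and the others vanish, the core is the convex hull of the permutations of one vector. Sorting networks then give a formulation of size $O(n\log n)$ [8, 12]. Replacing the ones by other positive numbers does not change the face lattice, so our bound cannot follow from that lattice alone.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$. For $x\in\mathbb R^N$ and $S\subseteq N$, write $x(S)=\sum_{i\in S}x_i$. The indicator vector of $S$ is $\mathbf 1_S$.

### 2.1 Extended formulations

An *extended formulation* of a polytope $P\subseteq\mathbb R^N$ is a system of linear equations and inequalities in variables $(x,y)$ whose solution set projects onto $P$ in the coordinates $x$. Its *size* is the number of inequalities, and arbitrary real coefficients are allowed. The least possible size is the *extension complexity* $\mathrm{xc}(P)$.

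The *virtual extension complexity* [11] is
$$\mathrm{vxc}(P)=\min\{\mathrm{xc}(Q)+\mathrm{xc}(Q') : Q,Q'\text{ nonempty polytopes},\ P+Q=Q'\}.$$
Taking $Q=\{0\}$ shows that $\mathrm{vxc}(P)\le \mathrm{xc}(P)$.

We use two standard facts.

**(P1)** Let a polyhedron $E$ be given by equations and by inequalities with slacks $w_1,\dots,w_r\ge0$. Suppose a linear function $f$ has minimum $\mu$ on $E$. By linear programming duality, there is $\nu\ge0$ with $f-\mu=\sum_j\nu_jw_j$ on $E$. The minimizers are exactly the points of $E$ where $w_j=0$ for all $j\in\operatorname{supp}\nu$.

**(P2)** If $P+Q=Q'$ for nonempty polytopes, then the minima of a linear function on $P$ and $Q$ add up to its minimum on $Q'$. Its minimizing face in $Q'$ is the Minkowski sum of its minimizing faces in $P$ and $Q$.

### 2.2 Cooperative games

A *game* is a function $v:2^N\to\mathbb R$ with $v(\varnothing)=0$. Its *core* is
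$$C(v)=\{x\in\mathbb R^N : x(N)=v(N),\ x(S)\ge v(S)\text{ for all }S\subseteq N\}.$$

For nonempty $K$, the *unanimity game* $u_K$ has $u_K(S)=1$ if $K\subseteq S$ and $u_K(S)=0$ otherwise. Every game has a unique expansion $v=\sum_K m^v(K)u_K$, where
$$m^v(K)=\sum_{J\subseteq K}(-1)^{|K\setminus J|}v(J).$$
We call $m^v(K)$ a *Möbius coefficient of order* $|K|$. The game is *$k$-additive* if all coefficients of order greater than $k$ vanish [9].

For $l\ge2$, the game is *$l$-monotone* if $\sum_{A\subseteq L\subseteq B}m^v(L)\ge0$ whenever $A\subseteq B\subseteq N$ and $2\le|A|\le l$ (see [3, 10]). The $2$-monotone games are the supermodular ones. A $k$-additive game is $k$-monotone exactly when its coefficients of orders $2,\dots,k$ are nonnegative.

The *marginal vector* of an ordering of $N$ is the unique $x$ with $x(S)=v(S)$ for every initial segment $S$ of the ordering. It depends linearly on $v$.

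**Theorem 1** (Edmonds [5], Shapley [16]). *The core of a supermodular game is the convex hull of its marginal vectors.*

Two consequences for supermodular games will be needed. First, the core inequalities of any chain of coalitions are simultaneously tight at some core point. Second, $C(v+v')=C(v)+C(v')$.

**Theorem 2** (Grabisch and Tiwary [10, Sections 3.2 and 4.2]). *Let $k\ge3$, and for $|K|=k$ put $g_K=-u_K+\sum_{i\in K}u_{K\setminus\{i\}}$. Every $k$-additive $(k-1)$-monotone game can be written as*
$$v=\sum_{i\in N}m^v(\{i\})u_{\{i\}}+\sum_{2\le|K|\le k}\alpha_Ku_K+\sum_{|K|=k}\beta_Kg_K,$$
*with $\alpha_K\ge0$ and $\beta_K=\max\{0,-m^v(K)\}$.*

## 3 A smaller lift of the core

Put $d=\lceil(k+1)/2\rceil$, so that $d\ge2$. For a coalition $K$ with $2\le|K|\le k$, let its *head* $H(K)$ consist of its $\min\{d,|K|\}$ smallest players. Its *tail* is $K\setminus H(K)$. Let $\mathcal K_T$ be the family of these coalitions with tail $T$.

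In this section, $H$ ranges over the sets with $2\le|H|\le d$, and $T$ ranges over the sets with $0\le |T|\le k-d$. Vectors indexed by $H$ are extended by zeros to $N$. We will spend $O(1)$ variables and constraints on each head and $O(n)$ on each tail. The total is
$$O(n^d+n^{k-d+1})=O(n^d).$$

### 3.1 The case $l=k$

A marginal vector pays $m^v(K)$ to the last player of $K$. That player is either in the tail or is the last player of the head. The choice within a head can therefore be shared by all coalitions with that head.

Write $\alpha_K=m^v(K)$. Introduce variables $p^H\in\mathbb R^H$ and $y^T\in\mathbb R^N$, subject to
$$p^H\ge0,\qquad p^H(H)=1, \tag{1}$$
$$y^T\ge0,\qquad y^T(N)=\sum_{K\in\mathcal K_T}\alpha_K, \tag{2}$$
$$y^T_i\le\sum_{K\in\mathcal K_T}\alpha_K\,p^{H(K)}_i\qquad(i\notin T), \tag{3}$$
$$x_i=m^v(\{i\})+\sum_Ty_i^T\qquad(i\in N). \tag{4}$$

**Theorem 3.** *If $k\ge 2$ and $v$ is $k$-additive and $k$-monotone, then (1)–(4) is an extended formulation of $C(v)$ of size $O(n^{\lceil(k+1)/2\rceil})$.*

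*Proof.* Fix an ordering of $N$. For a nonempty set $A$, let $e_1(A)$ be the unit vector of its last player. The marginal vector of $u_K$ is $e_1(K)$. Set
$$p^H=e_1(H),\qquad y^T=\sum_{K\in\mathcal K_T}\alpha_Ke_1(K).$$
Then (1) and (2) hold, and (4) gives the marginal vector of $v$. Inequality (3) holds term by term: if the last player of $K$ is outside its tail, it is the last player of $H(K)$. By Theorem 1, the projection contains $C(v)$.

Conversely, take any solution. We claim that for all $U\subseteq N$ and all $T$,
$$y^T(U)\le\sum_{K\in\mathcal K_T}\alpha_K\min\{1,|K\cap U|\}. \tag{5}$$
If $U$ meets $T$, the right side equals $y^T(N)$, and (5) follows from $y^T\ge0$. Otherwise, sum (3) over $i\in U$ and use $p^H(U)\le\min\{1,|H\cap U|\}$.

Take $U=N\setminus S$ and subtract (5) from the equation in (2). This gives
$$y^T(S)\ge\sum_{K\in\mathcal K_T}\alpha_Ku_K(S),$$
with equality for $S=N$. Summing over $T$ and using (4), we obtain $x\in C(v)$. ∎

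### 3.2 The case $l=k-1$

Let $k\ge3$. For $|K|\ge2$, define
$$h_K(S)=2-\min\{2,|K\setminus S|\}.$$
This game is supermodular, because it is a convex function of $|K\cap S|$. Its marginal vectors pay one unit to each of the last two players of $K$.

For $|K|=k$, the game $g_K$ takes the values $k-1$, $1$ and $0$ when $|K\setminus S|$ is $0$, $1$ and at least $2$, respectively. Hence
$$g_K=(k-3)u_K+h_K. \tag{6}$$

It remains to treat games $v'=\sum_{2\le |K|\le k}\beta_Kh_K$ with $\beta_K\ge0$. Put $b_T=\sum_{K\in\mathcal K_T}\beta_K$. Introduce variables $p^H,q^H\in\mathbb R^H$ and $z^T,s^T\in\mathbb R^N$, subject to (1) and
$$0\le q^H\le1,\qquad q^H(H)=2, \tag{7}$$
$$z^T\ge0,\qquad s^T\ge0,\qquad z^T(N)=2b_T, \tag{8}$$
$$z_i^T\le\sum_{K\in\mathcal K_T}\beta_K\,q_i^{H(K)}\qquad(i\notin T), \tag{9}$$
$$z_i^T\le s_i^T+\sum_{K\in\mathcal K_T}\beta_K\,p_i^{H(K)}\qquad(i\notin T), \tag{10}$$
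$$z_j^T+s^T(N)\le b_T\qquad(j\in T). \tag{11}$$
The vector $s^T$ records the second unit of the coalitions that pay both units to their head.

**Lemma 4.** *The system (1), (7)–(11), together with $x=\sum_Tz^T$, is an extended formulation of $C(v')$.*

*Proof.* Fix an ordering, and let $e_2(A)$ be the unit vector of the second last player of $A$. Let $\mathcal K_T^*$ consist of the $K\in\mathcal K_T$ whose last two players both lie in $H(K)$. Set
$$p^H=e_1(H),\qquad q^H=e_1(H)+e_2(H),$$
$$z^T=\sum_{K\in\mathcal K_T}\beta_K\bigl(e_1(K)+e_2(K)\bigr),\qquad s^T=\sum_{K\in\mathcal K_T^*}\beta_Ke_2(K).$$
Then $x$ is the marginal vector of $v'$, and (1), (7) and (8) hold. We check the other constraints term by term.

- For (9), a player of $H(K)$ who is among the last two of $K$ is among the last two of $H(K)$.
- For (10), if $K\in\mathcal K_T^*$, then $e_1(K)=p^{H(K)}$ and the second unit is counted in $s^T$. Otherwise at most one of the last two players of $K$ lies in $H(K)$, and such a player is the last of $H(K)$.
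- For (11), a coalition in $\mathcal K_T^*$ contributes $\beta_K$ to $s^T(N)$ and nothing to $z_j^T$. Any other coalition contributes nothing to $s^T(N)$ and at most $\beta_K$ to $z_j^T$.

By Theorem 1, the projection contains $C(v')$.

Conversely, take any solution. We claim that for all $U\subseteq N$ and all $T$,
$$z^T(U)\le\sum_{K\in\mathcal K_T}\beta_K\min\{2,|K\cap U|\}. \tag{12}$$
If $|U\cap T|\ge2$, the right side equals $z^T(N)$. If $U\cap T=\varnothing$, sum (9) over $U$ and use $q^H(U)\le\min\{2,|H\cap U|\}$. If $U\cap T=\{j\}$, then (10) and (11) give
$$z^T(U)\le z_j^T+s^T(N)+\sum_{K\in\mathcal K_T}\beta_K\,p^{H(K)}(U)\le\sum_{K\in\mathcal K_T}\beta_K\bigl(1+\min\{1,|H(K)\cap U|\}\bigr).$$
This is (12), since here $|K\cap U|=1+|H(K)\cap U|$.

Taking $U=N\setminus S$ gives $z^T(S)\ge\sum_{K\in\mathcal K_T}\beta_Kh_K(S)$, with equality for $S=N$. Summing over $T$ shows that $x\in C(v')$. ∎

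**Theorem 5.** *If $k\ge3$ and $v$ is $k$-additive and $(k-1)$-monotone, then $C(v)$ has an explicit extended formulation of size $O(n^{\lceil(k+1)/2\rceil})$.*

*Proof.* By Theorem 2 and (6), $v=v'+v''$, where $v'=\sum_{|K|=k}\beta_Kh_K$ with $\beta_K\ge 0$, and $v''$ is $k$-additive and $k$-monotone. Thus $C(v)=C(v')+C(v'')$. Take the formulations of Lemma 4 and Theorem 3 on disjoint sets of variables, and add their projections. ∎

The numbers of variables and equations obey the same bound. The number of nonzero coefficients is $O(n^k)$, as in [10].

## 4 Lower bounds for the core

For $A\subseteq N$, define the contracted game on $N\setminus A$ and its family of small coalitions by
$$v_A(K)=v(A\cup K)-v(A),\qquad \mathcal F_A=\{K\subseteq N\setminus A:1\le|K|\le k\}.$$
The Möbius coefficient of $v_A$ at a nonempty $K$ is $\sum_{I\subseteq A}m^v(K\cup I)$. If $v$ is $k$-additive and $|K|=k$, only $I=\varnothing$ contributes. Therefore
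$$m^v(K)=\sum_{\varnothing\ne J\subseteq K}(-1)^{|K\setminus J|}v_A(J)\qquad(K\subseteq N\setminus A,\ |K|=k). \tag{13}$$
When $|A|\le n/2$, the values of $v_A$ on $\mathcal F_A$ thus determine at least
$$M=\binom{\lceil n/2\rceil}{k}=\Theta(n^k)$$
coefficients of order $k$.

### 4.1 A face with sparse certificates

**Lemma 6.** *Let $v$ be supermodular, let $r\ge1$ be an integer with $\mathrm{vxc}(C(v))\le r$, and put $t=\lfloor2kr/n\rfloor$. There exist a set $A\subseteq N$ with $|A|\le n/2$ and vectors*
$$\lambda^K\in\mathbb R^r,\qquad x^K\in\mathbb R^N,\qquad w^K\in\mathbb R^r_{\ge0}\qquad(K\in\mathcal F_A)$$
*such that, for all $K,L\in\mathcal F_A$:*

- *(a) $\lambda^K$ has at most $t$ nonzero entries;*
- *(b) $x^L(K)-v_A(K)=\langle\lambda^K,w^L\rangle$;*
- *(c) $\lambda^K$ and $w^K$ have disjoint supports.*

*If $\mathrm{xc}(C(v))\le r$, we may also require $\lambda^K\ge0$ and $x^K\in C(v)$.*

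*Proof.* Let $C(v)+Q=Q'$, where $Q$ and $Q'$ have extended formulations with solution sets $E,E'$ and projections $\pi,\pi'$. After adding trivial inequalities to $E'$, we may assume that there are exactly $r$ inequalities in total. For $(e,e')\in E\times E'$, let $w(e,e')\in\mathbb R^r_{\ge0}$ be the vector of their slacks.

We build a chain $\varnothing=A_0\subset\dots\subset A_h=A$ and a set $Z\subseteq\{1,\dots,r\}$, starting from $h=0$ and $Z=\varnothing$. Let $G\subseteq E$ and $G'\subseteq E'$ be obtained by turning the inequalities in $Z$ into equations. Let
$$F=\{x\in C(v):x(A_i)=v(A_i)\text{ for }i=0,\dots,h\}.$$
We maintain the invariant that $G$ and $G'$ are nonempty and
$$F+\pi(G)=\pi'(G'). \tag{14}$$

*The certificates.* Let $K\in\mathcal F_A$. On $F$ we have
$$x(K)=x(A\cup K)-v(A)\ge v_A(K).$$
Equality is attained, because the chain extended by $A\cup K$ is tight at some core point. Let $\mu$ and $\mu'$ be the minima of $x(K)$ on $\pi(G)$ and $\pi'(G')$. By (14) and (P2), $\mu'-\mu=v_A(K)$.

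Apply (P1) to $\pi(e)(K)$ on $G$ and to $\pi'(e')(K)$ on $G'$. This gives nonnegative multipliers $\nu$ and $\nu'$ on the inequalities outside $Z$. Let $\lambda^K$ equal $-\nu$ on those of $E$, equal $\nu'$ on those of $E'$, and vanish on $Z$. Subtracting the two identities gives
$$\bigl(\pi'(e')-\pi(e)\bigr)(K)-v_A(K)=\langle\lambda^K,w(e,e')\rangle\qquad\text{on }G\times G'. \tag{15}$$

*One step.* Suppose some $\lambda^K$ has more than $t$ nonzero entries. Append $A\cup K$ to the chain and add $\operatorname{supp}\lambda^K$ to $Z$. This replaces $F$ by its face minimizing $x(K)$. By (P1), it does the same to $\pi(G)$ and $\pi'(G')$. By (P2), the invariant is preserved. We then choose new certificates and repeat.

*Termination.* Each step adds at least $t+1>2kr/n$ new elements to $Z$, so there are fewer than $n/(2k)$ steps. Each step adds at most $k$ players to $A$. The process therefore stops with $|A|\le n/2$, and then (a) holds.

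For each $K\in\mathcal F_A$, choose minimizers $e\in G$ of $\pi(e)(K)$ and $e'\in G'$ of $\pi'(e')(K)$. Put $x^K=\pi'(e')-\pi(e)$ and $w^K=w(e,e')$. Then (b) follows from (15), and (c) follows from (P1).

If $\mathrm{xc}(C(v))\le r$, take $Q=\{0\}$, described by equations only, and $Q'=C(v)$. Then $\lambda^K\ge0$ and $x^K\in C(v)$. ∎

Note that (b) and (c) give $x^K(K)=v_A(K)$. Both lower bounds use the *rows*
$$\rho^K=(\mathbf 1_K,\ v_A(K),\ \lambda^K)\in\mathbb R^{n+1+r}\qquad(K\in\mathcal F_A).$$
We will always take $r\ge n$. A family $\mathcal B\subseteq\mathcal F_A$ indexing a basis of the span of the rows then satisfies
$$|\mathcal B|\le3r,\qquad |\mathcal B|(t+1)\le 3r(t+1)\le(6k+3)\,r^2/n. \tag{16}$$

### 4.2 The generic case

**Theorem 7.** *Let $k\ge2$. Let $v$ be a $k$-additive supermodular game whose Möbius coefficients of order $k$ are algebraically independent over $\mathbb Q$. If $n$ is sufficiently large in terms of $k$, then*
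$$\mathrm{xc}(C(v))\ \ge\ \mathrm{vxc}(C(v))\ \ge\ \sqrt{\frac{nM}{6k+3}}\ =\ \Omega\bigl(n^{(k+1)/2}\bigr).$$

*Proof.* Apply Lemma 6 with $r=\max\{n,\mathrm{vxc}(C(v))\}$, and let $\mathcal B$ index a basis of the span of the rows. Let $\mathbb F\subseteq\mathbb R$ be the field generated by the entries of the basis rows. Each row has at most $t+1$ entries outside $\{0,1\}$. By (16), the transcendence degree of $\mathbb F$ over $\mathbb Q$ is at most $(6k+3)r^2/n$.

We claim that $v_A(K)\in\mathbb F$ for every $K\in\mathcal F_A$. Consider the following system in unknowns $(\gamma_J)_{J\in\mathcal B}$:
$$\sum_{J\in\mathcal B}\gamma_J\mathbf 1_J=\mathbf 1_K,\qquad \sum_{J\in\mathcal B}\gamma_J\lambda^J_j=0\quad\text{for all }j\notin\operatorname{supp}\lambda^K.$$
The expansion of $\rho^K$ in the basis is a real solution. The system has coefficients in $\mathbb F$, so it also has a solution $\gamma$ over $\mathbb F$.

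By (b), $x^K(J)-v_A(J)=\langle\lambda^J,w^K\rangle$ for each $J\in\mathcal B$. Multiplying by $\gamma_J$ and summing gives
$$x^K(K)-\sum_{J\in\mathcal B}\gamma_Jv_A(J)=\Bigl\langle\sum_{J\in\mathcal B}\gamma_J\lambda^J,\ w^K\Bigr\rangle.$$
The right side is zero by (c), since $\sum_J\gamma_J\lambda^J$ is supported within $\operatorname{supp}\lambda^K$. Hence $v_A(K)=x^K(K)=\sum_J\gamma_Jv_A(J)\in\mathbb F$, as claimed.

By (13), $\mathbb F$ contains $M$ algebraically independent numbers. So $r^2\ge nM/(6k+3)$. Since $k\ge2$, this exceeds $n^2$ for large $n$, and then $r=\mathrm{vxc}(C(v))$. ∎

For a concrete example, assign distinct primes $p_K$ to the coalitions of size $k$. Put $m^v(K)=\exp(\sqrt{p_K})$, and set all other coefficients to zero. This game is $k$-monotone, and its nonzero coefficients are algebraically independent by the Lindemann–Weierstrass theorem.

Hertrich and Loho [11, Theorem 4.1] proved that $\mathrm{vxc}(P)\le4s$ whenever the function $c\mapsto\max_{x\in P}c^\top x$ is computed by a rank-2 maxout network with $s$ units. Each unit of such a network takes the maximum of two real linear combinations of the inputs and earlier units. This gives the following.

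**Corollary 8.** *For a game as in Theorem 7, every rank-2 maxout network that computes $\max_{x\in C(v)}c^\top x$ exactly for all $c\in\mathbb R^N$ has $\Omega(n^{(k+1)/2})$ units.*

### 4.3 The integer case

For an integer $W\ge2$, let $\mathcal V_W$ be the set of games with $m^v(K)\in\{0,\dots,W-1\}$ for $|K|=k$ and all other coefficients zero. These games are $k$-additive and $k$-monotone.

Put $\Gamma=Wn^k$. For $v\in\mathcal V_W$, every value $v_A(K)$ is an integer in $[0,\Gamma)$. Every core point is nonnegative, with coordinate sum less than $\Gamma$.

We now apply the rounding method of Rothvoß [15] to the sparse rows.

**Lemma 9.** *Let $r\ge n$ be an integer and $t=\lfloor2kr/n\rfloor$. The fraction of games $v\in\mathcal V_W$ with $\mathrm{xc}(C(v))\le r$ is at most*
$$2^n\bigl(n^k\,\Gamma\,(6r^3\Gamma)^t\bigr)^{3r}\,W^{-M}.$$

*Proof.* We assign to each such game a short code that determines at least $M$ of its coefficients. Take the data of Lemma 6, with $\lambda^K\ge0$ and $x^K\in C(v)$.

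*Scaling.* For each $j$, let $\omega_j=\max_{L\in\mathcal F_A}w_j^L$. If $\omega_j=0$, replace every $\lambda_j^K$ by zero. Otherwise, divide every $w_j^L$ by $\omega_j$ and multiply every $\lambda_j^K$ by $\omega_j$. This preserves (a)–(c), and now $w^L\in[0,1]^r$. If $\lambda_j^K>0$, there is an $L$ with $w_j^L=1$, so
$$\lambda_j^K\le\langle\lambda^K,w^L\rangle=x^L(K)-v_A(K)<\Gamma.$$

*Encoding.* Form the rows $\rho^K$ from the scaled vectors. Among the bases of their span that consist of rows, choose one whose parallelepiped has maximum volume. Let $\mathcal B$ index it. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$.

Put $\delta=1/(6r^2)$, and obtain $\bar\lambda^J$ by rounding each entry of $\lambda^J$ down to a multiple of $\delta$. The code consists of $A$ and the triples
$$\bigl(J,\ v_A(J),\ \bar\lambda^J\bigr),\qquad J\in\mathcal B.$$

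There are at most $n^k$ choices for $J$ and $\Gamma$ choices for $v_A(J)$. The vector $\bar\lambda^J$ is a sum of $t$ multiples of unit vectors, each with $r$ possible positions and $6r^2\Gamma$ possible values, including zero. By (16) we can repeat triples until there are exactly $3r$. The number of codes is thus at most
$$2^n\bigl(n^k\,\Gamma\,(6r^3\Gamma)^t\bigr)^{3r}.$$

*Decoding.* The code determines the set
$$Y=\bigl\{(x,w)\in\mathbb R^N\times[0,1]^r:\ 0\le x(J)-v_A(J)-\langle\bar\lambda^J,w\rangle\le r\delta\ \text{ for all }J\in\mathcal B\bigr\}.$$
For $w\in[0,1]^r$ we have $0\le\langle\lambda^J-\bar\lambda^J,w\rangle\le r\delta$. So by (b), $Y$ contains every pair $(x^K,w^K)$. Moreover, every $(x,w)\in Y$ satisfies
$$\bigl|x(J)-v_A(J)-\langle\lambda^J,w\rangle\bigr|\le r\delta\qquad(J\in\mathcal B).$$
The expression inside the absolute value is linear in the row $\rho^J$. Expanding $\rho^K$ in the basis, we get
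$$\bigl|x(K)-v_A(K)-\langle\lambda^K,w\rangle\bigr|\le3r\cdot r\delta=\tfrac12\qquad(K\in\mathcal F_A).$$
Since $\langle\lambda^K,w\rangle\ge0$ and $x^K(K)=v_A(K)$, it follows that
$$v_A(K)-\tfrac12\ \le\ \inf_{(x,w)\in Y}x(K)\ \le\ v_A(K).$$

Rounding the infimum up recovers the integer $v_A(K)$. By (13), the code determines $m^v(K)$ for all $k$-sets $K\subseteq N\setminus A$, and there are at least $M$ of them. Each code therefore belongs to at most a fraction $W^{-M}$ of $\mathcal V_W$. ∎

**Theorem 10.** *For every $k\ge2$ there are $c_k>0$ and $n_k$ with the following property. If $n\ge n_k$, $W\ge2$, and $v$ is uniformly random in $\mathcal V_W$, then with probability at least $1-W^{-M/2}$,*
$$\mathrm{xc}(C(v))\ \ge\ c_k\,n^{(k+1)/2}\sqrt{\frac{\log W}{\log(nW)}}.$$
*The bound is $\Omega(n^{(k+1)/2})$ for $W=n$, and $\Omega(n^{(k+1)/2}/\sqrt{\log n})$ for $W=2$.*

*Proof.* Suppose $n\le r\le n^k$. Then $\log(n^k\Gamma)$ and $\log(6r^3\Gamma)$ are both $O(\log(nW))$. By (16) and $n\le r^2/n$, the bound of Lemma 9 is at most
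$$\exp\Bigl(c\,\frac{r^2}{n}\log(nW)\Bigr)\,W^{-M},$$
where $c\ge1$ depends only on $k$. Choose
$$r=\left\lfloor\sqrt{\frac{nM\log W}{2c\log(nW)}}\right\rfloor.$$
We have $\log2/\log(2n)\le\log W/\log(nW)\le1$ and $M=\Theta(n^k)$. Hence $n\le r\le n^k$ for all large $n$, uniformly in $W$. For this $r$, the probability that $\mathrm{xc}(C(v))\le r$ is at most $W^{M/2}W^{-M}=W^{-M/2}$. ∎

Every $k$-monotone game is $l$-monotone for $2\le l\le k$. Theorems 3, 5, 7 and 10 thus combine to give our main conclusion.

**Corollary 11.** *Fix $k\ge2$ and $\max\{2,k-1\}\le l\le k$. The largest extension complexity of the core of a $k$-additive $l$-monotone game on $n$ players is*
$$\Omega\bigl(n^{(k+1)/2}\bigr)\qquad\text{and}\qquad O\bigl(n^{\lceil(k+1)/2\rceil}\bigr).$$
*The same bounds hold for the largest virtual extension complexity. For odd $k$, both quantities are $\Theta(n^{(k+1)/2})$.*

## 5 Discussion and open directions

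For odd $k$, the exponent $k$ in the core formulations of [10] can be lowered to $(k+1)/2$ and no further. Three questions are not answered here.

1. **Even $k$.** For $k=4$, our bounds are $\Omega(n^{5/2})$ and $O(n^3)$. The construction balances $n^d$ against $n^{k-d+1}$, and it loses a factor $\sqrt n$ because the head size $d$ is an integer. Is this loss necessary?

2. **Explicit integer games.** Our hard games are random or have transcendental coefficients. Can one construct, in deterministic polynomial time, integer games that attain the lower bound?

3. **Running time.** The new formulations have fewer variables and constraints for $k\ge3$, but they can still have $\Theta(n^k)$ nonzero entries. We have not tested whether they are solved faster in practice.
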